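# A Short Proof of the Gradient Feature Learning Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Wei and Liang showed that gradient descent on both layers of a two-layer ReLU network competes with the best small network built from the gradient directions seen at initialization. Their proof follows each neuron through a pair of coupled recurrences, first for the expected risk and then for the empirical risk. This work gives a short proof of their main theorem. After the first step we follow a single quantity, the distance from the second layer to a good comparator. It decreases until the loss is small, and this alone keeps the first layer in place. The proof also lowers the sufficient width from order $\epsilon^{-4}$ to order $\epsilon^{-2}$ and gives a number of steps that does not depend on the width.

## 1 Introduction

Much of the practical strength of neural networks is credited to the features they acquire during training. Analyses based on the Neural Tangent Kernel [5] hold the features fixed, so they cannot describe this effect. Analyses that do describe it have mostly treated one data model at a time [2, 3, 10]. Shi, Wei and Liang [11] brought several such models under one theorem: on any bounded distribution, gradient descent nearly matches the best network whose neurons are *gradient features*. The proof passes through ten lemmas, an imported regret bound and a separate treatment of the expected risk. *How much of this does the theorem need?*

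In this work, we prove the theorem with four short lemmas. The only outside tools are the inequalities of Markov, Chernoff and Bernstein. There are three simplifications.

(1) One induction gives both the convergence of the second layer and the stability of the first. There is no recurrence to solve and no trajectory of an individual neuron to bound.

(2) We analyze the sampled algorithm directly. Sampling only perturbs the gradients, so we never compare empirical and expected losses.

(3) The later steps see the first step only through a comparator and two norm bounds, which makes the choice of hyper-parameters a short calculation.

The theorem asserts the existence of suitable hyper-parameters. One of them, the bias scale $\tilde b$, also appears in its condition on the number of steps. We prove the theorem for every $\tilde b$ above an explicit threshold. For each fixed problem and all small $\epsilon$, this includes the value proposed in the appendix of [11]. That appendix's recipe cannot be right for all problems at once, as a counterexample in Appendix A shows.

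## 2 Related Work

**Neural Networks Learning Analysis.** Measuring progress by the squared distance to a comparator goes back to the perceptron [8] and underlies online gradient descent [13]. Ji and Telgarsky [7] and Ji, Li and Telgarsky [6, Section 2.3] use the same inequality to keep a network in the region where its linearization is accurate. Related inductions appear in [4, 12]. We borrow this idea and apply it to the second layer, starting after the features have been learned.

**Feature Learning Based on Gradient Analysis.** Daniely and Malach [3] analyze parities in two phases: one step creates features, and the remaining steps combine them. Similar plans are used in [1, 2, 10]. The closest work is [11], whose definitions and theorem we take over. We know of no other proof of that theorem. Our first phase streamlines the construction in [3, 11]. In particular, the idea that a random second-layer weight gives each neuron a random effective threshold is theirs. The main departure is in the second phase, where they bound the motion of each neuron in advance and then apply a regret bound.

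## 3 Gradient Feature Learning Framework

**Problem Setup.** We write $\|\cdot\|$ for the Euclidean norm and $\log z$ for $\max\{1,\ln z\}$. In hypotheses, $\Omega$ hides a large absolute constant, and $\tilde\Omega$ may hide further logarithmic factors. With $\sigma(z)=\max\{z,0\}$, the network and its risk are
$$f_{(a,W,b)}(x)=\sum_{i=1}^{4m}a_i\,\sigma(\langle w_i,x\rangle-b_i),\qquad \mathcal L_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(yf(x)).$$
The average loss on a batch $\mathcal Z$ is $\widetilde{\mathcal L}_{\mathcal Z}$. Gradients use $\sigma'(z)=\mathbb I[z>0]$ and a fixed subgradient $\ell'$.

**Assumption 3.1.** The data satisfy $\mathbb E\|x\|\le B_{x1}$, $\mathbb E\|x\|^2\le B_{x2}$, $\|x\|\le B_x$ and $|y|\le1$. The loss $\ell$ is convex, decreasing and 1-Lipschitz, with $\ell(0)=1$, $|\ell'(0)|=\Theta(1)$ and $\ell(\infty)=0$.

**Algorithm 1 (Network Training).**

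- For $i\in[m]$, draw $a_i^{(0)}\sim\mathcal N(0,\sigma_a^2)$ and $w_i^{(0)}\sim\mathcal N(0,\sigma_w^2I_d)$ independently, and set $b_i=\tilde b$.
- For $i\in[m]$, start neuron $i+m$ at $(-a_i^{(0)},-w_i^{(0)},-b_i)$. For $i\in[2m]$, start neuron $i+2m$ at $(-a_i^{(0)},w_i^{(0)},b_i)$.
- For $t=1,\dots,T$, draw a fresh batch $\mathcal Z^{(t-1)}\sim\mathcal D^n$ and set
$$(a,W)^{(t)}=(1-\eta^{(t)}\lambda^{(t)})\,(a,W)^{(t-1)}-\eta^{(t)}\nabla_{(a,W)}\widetilde{\mathcal L}_{\mathcal Z^{(t-1)}}(f^{(t-1)}).$$

Here $f^{(t)}=f_{(a^{(t)},W^{(t)},b)}$. Neurons $i$ and $i+2m$ cancel at initialization, so $f^{(0)}=0$.

### 3.1 Warm Up: A Frozen First Layer

If $W$ is frozen, the risk is convex in $a$. Suppose $a$ has risk at least $\epsilon$ above that of a comparator $\tilde a$. Then a step along the exact gradient $\nabla$ satisfies
$$\|a-\eta\nabla-\tilde a\|^2\le\|a-\tilde a\|^2-2\eta\epsilon+\eta^2\|\nabla\|^2 .$$
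For small $\eta$, the iterates therefore stay in a ball around $\tilde a$ until they succeed. The gradient in $W$ is at most proportional to $\|a\|$. So if this ball is small and near the origin, releasing $W$ should change little. Lemma B.3 makes this precise.

### 3.2 Core Concepts

**Definition 3.2 (Gradient Feature [11]).** Let $G(w,b)=\mathbb E[yx\,\mathbb I[\langle w,x\rangle>b]]$. For a unit vector $D$ and $\gamma\in(0,1)$, let $\mathcal C_{D,\gamma}=\{v:|\langle v,D\rangle|>(1-\gamma)\|v\|\}$. The set $S=S_{p,\gamma,B_G}$ consists of the pairs $(D,s)$ such that
$$\Pr_{w,b}\big[G(w,b)\in\mathcal C_{D,\gamma},\ \|G(w,b)\|\ge B_G,\ b/|b|=s\big]\ge p,$$
where $w\sim\mathcal N(0,\sigma_w^2I_d)$ and $b$ is uniform on $\{\pm\tilde b\}$.

**Definition 3.3 (Optimal Approximation [11]).** For $B_F=(B_{a1},B_{a2},B_b)$, let $\mathrm{OPT}_{d,r,B_F,S}$ be the least risk of a network
$$f^*(x)=\sum_{j=1}^r a_j^*\,\sigma(\langle D_j,x\rangle-s_ju_j)\tag{1}$$
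with $(D_j,s_j)\in S$, $0<u_j\le B_b$, $|a_j^*|\le B_{a1}$ and $\|a^*\|\le B_{a2}$.

**Remark 3.4.** Since $G(cw,cb)=G(w,b)$ for $c>0$, both $S$ and $\mathrm{OPT}$ depend on $(\sigma_w,\tilde b)$ only through their ratio. We regard this ratio as given and scale $\sigma_w$ along with $\tilde b$. Also, $\|G\|\le\mathbb E\|x\|$, so a nonempty $S$ forces $B_G\le\min\{B_{x1},\sqrt{B_{x2}},B_x\}$.

### 3.3 Provable Guarantee via Gradient Feature Learning

**Theorem 3.5 (Main Result; Theorem 3.12 of [11]).** *Let Assumption 3.1 hold and let $\epsilon,\delta\in(0,1)$. Suppose that*
$$m=\Omega\left(\frac1{p\epsilon^4}\Big(rB_{a1}B_{x1}\sqrt{\tfrac{B_b}{B_G}}\Big)^4+\frac1{\sqrt\delta}+\frac1p\log^2\frac r\delta\right),$$
$$T=\Omega\left(\frac1\epsilon\Big(\frac{\sqrt rB_{a2}B_bB_{x1}}{(mp)^{1/4}}+m\tilde b\Big)\Big(\frac{\sqrt{\log m}}{\sqrt{B_bB_G}}+\frac1{B_{x1}(mp)^{1/4}}\Big)\right),$$
$$\frac n{\log n}=\tilde\Omega\left(\frac{m^3pB_x^2B_{a2}^4B_b}{\epsilon^2r^2B_{a1}^2B_G}+\frac{\sqrt{mp}\,B_{x2}}{B_bB_G}+\frac{B_x^2}{B_{x2}}+\frac1p+\Big(\frac1{B_G^2}+\frac1{B_{x1}^2}\Big)\frac{B_{x2}}{|\ell'(0)|^2}+\frac{Tm}\delta\right).$$
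*Then, for suitable hyper-parameters, with probability at least $1-\delta$ some iterate $t\in[T]$ of Algorithm 1 satisfies*
$$\Pr[yf^{(t)}(x)\le0]\le\mathcal L_{\mathcal D}(f^{(t)})\le\mathrm{OPT}_{d,r,B_F,S}+rB_{a1}B_{x1}\sqrt{2\gamma+O\Big(\frac{\sqrt{B_{x2}\log n}}{B_G|\ell'(0)|\sqrt n}\Big)}+\epsilon .$$

For labels $\pm1$, the leftmost term bounds the classification error. The hypothesis $m\le e^d$ of [11] is not needed. The hyper-parameters are given in (3) and (4).

We deduce Theorem 3.5 from a version with explicit constants. Fix a network (1) with $(D_j,s_j)\in S$, $0\le u_j\le B_b$ and $\sum_j|a_j^*|\le A$. Put $X=B_{x1}$, $\kappa=B_{x2}/X^2$ and $\beta=\epsilon/(5A)$. Choose any $h$ with
$$\beta\le h\le\max\{\beta,\min_ju_j\}.$$
The choice $h=\beta$ is always allowed. Define
$$q=\min\Big\{1,\frac{\beta hB_G}{4B_bX^2}\Big\},\qquad \Lambda=\frac{112}{\sqrt{pq}}\Big(1+\frac{B_b}\beta\Big)\Big(1+\frac Xh\Big)\frac X{B_G},\qquad T_0=\lceil54\Lambda^2\rceil,$$
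$$\Delta=12\sqrt{\frac{B_{x2}\log n}n},\qquad \zeta=\sqrt{2\gamma}+\frac{2\Delta}{B_G},\qquad \tilde b_0=35A(B_b+\beta)\sqrt{\frac X{\epsilon\,mpq}} .$$

**Theorem 3.6 (Explicit Guarantee).** *Let Assumption 3.1 hold and suppose that*
$$m\ge\frac{160}{pq}\log\frac{4r}\delta,\qquad \frac n{\log n}\ge\frac{B_x^2}{B_{x2}}+144\kappa T_0+\frac{16(m+T_0)}\delta,\qquad \tilde b\ge\tilde b_0.\tag{2}$$
*With the hyper-parameters (4), with probability at least $1-\delta$ some $t\in[T_0]$ satisfies*
$$\mathcal L_{\mathcal D}(f^{(t)})\le\mathcal L_{\mathcal D}(f^*)+AX\zeta+\epsilon .$$

Theorem 3.5 follows for every
$$\tilde b\ge\max\{\tilde b_0,\tilde b_1\},\qquad\text{where}\quad \tilde b_1=\epsilon\sqrt{B_bB_G}\,\frac{T_0}m\Big(1+\frac\kappa m\Big).\tag{3}$$
The bound $\tilde b\ge\tilde b_0$ keeps the first layer stable. The bound $\tilde b\ge\tilde b_1$ plays no part in the dynamics. It ensures that the expressions for $T$ and $n$ in Theorem 3.5 cover the needs of Theorem 3.6.

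**Proof Sketch.** After one step, each $w_i$ is a Gaussian multiple of its gradient vector. For each neuron of $f^*$, a fraction of order $pq$ of the trained neurons have nearly the right direction and threshold (Lemma B.1). Averaging them gives a second layer $\tilde a$ of small norm and low risk (Lemma B.2). The argument of Section 3.1 then applies with both layers moving (Lemma B.3). The complete proof is in Appendix B.

## 4 Applications in Special Cases

We evaluate the bounds with $r$ and the parameters $B_{(\cdot)}$ held constant. For comparison, Theorem D.17 of [11] takes $\tilde b$ of order
$$b_{\mathrm{SWL}}=B_G^{1/4}B_{a2}B_b^{3/4}\big/\sqrt{rB_{a1}} .$$

### 4.1 A Fixed Target Network

Fix $f^*$ as in Definition 3.3. Its biases are nonzero, so for small $\epsilon$ we may take the constant $h=\min_ju_j$. Then $q=\Theta(\epsilon)$, and it suffices to have
$$m=O\Big(\frac{\log(r/\delta)}{p\epsilon}\Big),\qquad T_0=O\Big(\frac1{p\epsilon^3}\Big).$$
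At any width allowed by Theorem 3.5, $\tilde b_0=O(\epsilon)$ and $\tilde b_1=O(\epsilon^2)$. Hence $\tilde b=b_{\mathrm{SWL}}$ satisfies (3) for all small $\epsilon$.

### 4.2 Arbitrarily Small Biases

For bounds that hold uniformly over targets, take $h=\beta$. Then $q=\Theta(\epsilon^2)$, and it suffices to have
$$m=O\Big(\frac{\log(r/\delta)}{p\epsilon^2}\Big),\qquad T_0=O\Big(\frac1{p\epsilon^6}\Big).$$
At the widths of Theorem 3.5, $\tilde b_0=O(\sqrt\epsilon)$ and $\tilde b_1=O(1/(mp\epsilon^5))$. So a constant $\tilde b$ suffices once $m=\Omega(1/(p\epsilon^5))$, and $\tilde b=O(1/\epsilon)$ suffices at all these widths. Appendix A compares this step count with [11].

## 5 Further Implications and Conclusion

**Other First-Layer Updates.** After step one, the proof uses only an upper bound on the size of each update of $W$. The same guarantee therefore holds if the first layer is then frozen or trained with a smaller step size.

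**Conclusion.** The gradient feature guarantee rests on two facts. One step produces a good comparator of small norm, and gradient descent approaches such a comparator until its own loss is small. As in [11], the features barely change after the first step. Guarantees that benefit from later changes in the features would need a further idea.

# Appendix

Appendix A explains why our hyper-parameters differ from those of [11]. Appendix B proves both theorems, using one concentration lemma from Appendix C.

## A Limitations

**The Bias Scale.** We do not prove Theorem 3.5 for all problems with the particular hyper-parameters of [11, Theorem D.17]. With absolute constants, that statement is false.

**Proposition A.1.** *If $\tilde b=\Theta(b_{\mathrm{SWL}})$ and $\lambda^{(1)}=1/\eta^{(1)}$, the hypotheses of Theorem 3.5 do not imply its conclusion.*

*Proof.* Use the hinge loss, let $y$ be uniform on $\{\pm1\}$, and let $x=ye_1$. Take $B_x=B_{x1}=B_{x2}=1$. For every $w$ we have $G(w,-\tilde b)=ce_1$ with $c\ge\frac12$. So $(\pm e_1,-1)\in S$ for $p=B_G=\frac12$ and $\gamma=\frac1{200}$. For $B_b\le1$, the network $\sigma(x_1+B_b)-\sigma(-x_1+B_b)$ shows that $\mathrm{OPT}=0$ with $r=2$, $B_{a1}=1$ and $B_{a2}=\sqrt2$.

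Let $\epsilon=\delta=\frac12$. Fix an $m$ that is large enough for all $B_b\le1$, and fix $d\ge\log m$. As $B_b\to0$, the lower bound on $T$ is $O(B_b^{1/4})$, so $T=1$ becomes admissible. For large $n$, the conclusion would give $\mathcal L_{\mathcal D}(f^{(1)})<1$.

However, (6) below gives $w_{i+2m}^{(1)}=-w_i^{(1)}$ and $a_{i+2m}^{(1)}=a_i^{(1)}$, while $b_{i+2m}=b_i$. So $f^{(1)}$ is even. With $z=f^{(1)}(e_1)$, its risk is $\frac12(\ell(z)+\ell(-z))\ge\ell(0)=1$. ∎

**The Number of Steps.** At the smallest allowed width, $b_{\mathrm{SWL}}$ corresponds to $\tilde O(1/(p\epsilon^5))$ steps. Our count is smaller for a fixed target (Section 4.1), but larger by a factor $1/\epsilon$ in the uniform case (Section 4.2).

The argument of [11] does not establish the smaller uniform count. Its regret bound (Theorem D.5) contains $\eta\|\nabla_a\|^2$. The proofs of Theorems D.9 and D.17 replace this term by $4\eta m\max_i|\partial_{a_i}|$, without the square. Their bound on this maximum has order $(mp)^{1/4}\sqrt{\log m}$. Restoring the square leads to order $m(mp)^{1/4}\log m/\epsilon$ steps, which is at least of order $1/(p\epsilon^6)$. We leave open whether the exponent 5 can be attained uniformly.

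## B Gradient Feature Learning Framework: Complete Proofs

Assume (2). Let $\epsilon'=\epsilon/5=A\beta$ and $\tau=hB_G/2$. The norm bounds for the second and first layers will be
$$R=\frac{7A(B_b+\beta)}{\tilde b\sqrt{mpq}},\qquad K=\frac{16\sqrt m\,\tilde b}{B_G}\Big(1+\frac Xh\Big).$$
The hyper-parameters are
$$\begin{gathered}\eta^{(1)}=\frac{\delta R}{8\sqrt m\,(\sigma_w\sqrt d\,B_x+\tilde b)},\qquad \lambda^{(1)}=\frac1{\eta^{(1)}},\qquad \sigma_a=\frac{\tilde b}{\tau\,\eta^{(1)}|\ell'(0)|},\\ \eta^{(t)}=\eta:=\frac{3R^2}{\epsilon'T_0},\qquad \lambda^{(t)}=0\qquad(t\ge2).\end{gathered}\tag{4}$$
We record three consequences:
$$RKX=\Lambda\epsilon',\qquad R^2X\le\frac{\epsilon'}5,\qquad \Delta\le\frac X{\sqrt{T_0}}\le\frac X{4\Lambda}\le\frac{B_G}2.\tag{5}$$
The first is an identity, the second restates $\tilde b\ge\tilde b_0$, and the third follows from $n/\log n\ge144\kappa T_0$. Recall also that $B_G\le X$, so $\Lambda\ge1$. We abbreviate $L(a,W)=\mathcal L_{\mathcal D}(f_{(a,W,b)})$ and write $\widetilde{\mathbb E}_t$ for the average over $\mathcal Z^{(t)}$.

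### B.1 Feature Learning

Let $G_i=G(w_i^{(0)},b_i)$, and let $\widetilde G_i$ be the same expression with $\widetilde{\mathbb E}_0$ in place of $\mathbb E$. Since $f^{(0)}=0$ and $\eta^{(1)}\lambda^{(1)}=1$,
$$w_i^{(1)}=\eta^{(1)}|\ell'(0)|\,a_i^{(0)}\widetilde G_i,\qquad a_i^{(1)}=\eta^{(1)}|\ell'(0)|\,\widetilde{\mathbb E}_0\big[y\,\sigma(\langle w_i^{(0)},x\rangle-b_i)\big].\tag{6}$$
By (4), $w_i^{(1)}=(\tilde b/\tau)\,g_i\widetilde G_i$, where $g_i=a_i^{(0)}/\sigma_a$ is a standard Gaussian.

For $j\in[r]$, let $I_j$ be the set of $i\in[2m]$ such that
$$b_i=s_j\tilde b,\qquad G_i\in\mathcal C_{D_j,\gamma},\qquad\|G_i\|\ge B_G,\qquad g_i\operatorname{sign}\langle G_i,D_j\rangle\in[z_{ij},\,z_{ij}+q].$$
Here $z_{ij}=\min\{1,\ \tau/(u_j\|\widetilde G_i\|)\}$, with $\tau/0=\infty$.

**Lemma B.1 (Feature Emergence).** *With probability at least $1-3\delta/4-4m/n$, all of the following hold:*

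1. *$\|\widetilde G_i-G_i\|\le\Delta$ for all $i$;*
2. *$|I_j|\ge mpq/40$ for all $j$;*
3. *$\|W^{(1)}\|_F\le K$;*
4. *$\|a^{(1)}\|\le R$.*

*Proof.* (1) Condition on the initialization and apply Lemma C.1 to each $i\in[2m]$. The other neurons have the same vectors. The failure probability is at most $4m/n$.

(2) Condition on $\mathcal Z^{(0)}$. The $m$ indices $i\in[2m]$ with $b_i=s_j\tilde b$ have independent pairs $(w_i^{(0)},g_i)$. For each of them, the two conditions on $G_i$ hold with probability at least $p$. Given $w_i^{(0)}$, the last condition asks $g_i$ to lie in a fixed subinterval of $[-2,2]$ of length $q$, where the Gaussian density exceeds $1/20$. So $\Pr[i\in I_j]\ge pq/20$. By Chernoff's bound and a union bound, item 2 fails with probability at most $re^{-mpq/160}\le\delta/4$.

(3) Since $\mathbb E\,e^{g_i^2/4}=\sqrt2$, we have $\Pr[\sum_{i\le m}g_i^2>4m]\le(\sqrt2/e)^m\le e^{-m/2}\le\delta/4$. Outside this event, $\sum_{i\le4m}g_i^2\le16m$. Item 1 gives $\|\widetilde G_i\|\le2X$, so $\|W^{(1)}\|_F\le8\sqrt m\,X\tilde b/\tau\le K$.

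(4) By (6), $\|a^{(1)}\|\le\eta^{(1)}(\|W^{(0)}\|_FB_x+\|b\|)$. The right side has mean at most $2\eta^{(1)}\sqrt m(\sigma_w\sqrt dB_x+\tilde b)=\delta R/4$. By Markov's inequality, item 4 fails with probability at most $\delta/4$. ∎

### B.2 Good Network Exists

**Lemma B.2 (Existence of Good Networks).** *On the event of Lemma B.1, there is $\tilde a$ with $\|\tilde a\|\le R$ and*
$$L(\tilde a,W^{(1)})\le\mathcal L_{\mathcal D}(f^*)+AX\zeta+\epsilon'.$$

*Proof.* Fix $j$ and $i\in I_j$, so that $B_G/2\le\|\widetilde G_i\|\le2X$. Write $w_i^{(1)}=(\tilde b/\theta)\,v$, where
$$v=\operatorname{sign}\langle G_i,D_j\rangle\,\frac{\widetilde G_i}{\|\widetilde G_i\|},\qquad \theta=\frac\tau{|g_i|\,\|\widetilde G_i\|}.$$
The unit vectors along $\widetilde G_i$ and $G_i$ differ by at most $2\Delta/\|G_i\|$. Together with the cone condition, this gives $\|v-D_j\|\le\zeta$.

We claim that some $k>0$ satisfies
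$$|k-1|X+|k\theta-u_j|\le\beta.\tag{7}$$

- If $u_j\|\widetilde G_i\|\ge\tau$, take $k=u_j/\theta=|g_i|/z_{ij}$. The second term vanishes, and $0\le k-1\le q/z_{ij}\le2qB_bX/\tau\le\beta/X$.
- Otherwise, take $k=1$. Here $z_{ij}=1$, so $\theta\le\tau/\|\widetilde G_i\|\le h$. Also $u_j<\tau/\|\widetilde G_i\|\le h$, which forces $h=\beta$ by the choice of $h$. Thus $\theta$ and $u_j$ both lie in $[0,\beta]$.

Let $c_{ij}=k\theta/\tilde b$. By (7), $0<c_{ij}\le(B_b+\beta)/\tilde b$. By homogeneity,
$$c_{ij}\,\sigma(\langle w_i^{(1)},x\rangle-b_i)=\sigma(k\langle v,x\rangle-s_jk\theta).$$
This differs from $\sigma(\langle D_j,x\rangle-s_ju_j)$ by at most $(\zeta+|k-1|)\|x\|+|k\theta-u_j|$. By (7), the mean of this bound is at most $X\zeta+\beta$.

Now average over each $I_j$. With $e_i$ the standard basis of $\mathbb R^{4m}$, set
$$\tilde a=\sum_{j=1}^r\frac{a_j^*}{|I_j|}\sum_{i\in I_j}c_{ij}\,e_i .$$
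Whether or not the sets $I_j$ overlap, the triangle inequality gives
$$\|\tilde a\|\le\frac{A(B_b+\beta)}{\tilde b\sqrt{mpq/40}}\le R,\qquad \mathbb E\big|f_{(\tilde a,W^{(1)},b)}(x)-f^*(x)\big|\le A(X\zeta+\beta).$$
The lemma follows because $\ell$ is 1-Lipschitz, $|y|\le1$ and $A\beta=\epsilon'$. ∎

### B.3 Learning an Accurate Classifier

For the analysis, let the algorithm run through step $T_0+1$. Let $\nabla_t$ and $\widetilde\nabla_t$ be the gradients in $a$ of $\mathcal L_{\mathcal D}$ and $\widetilde{\mathcal L}_{\mathcal Z^{(t)}}$ at $f^{(t)}$. If $\|W^{(t)}\|_F\le2K$, the gradient in $a$ on a single example has norm at most
$$\|W^{(t)}\|_F\|x\|+\|b\|\le2K(\|x\|+B_G).\tag{8}$$
Condition on the past, and apply Lemma C.1 to $\|x\|$ and to this gradient divided by $2K$. With probability at least $1-4T_0/n$, every $t\in[T_0]$ satisfies
$$\widetilde{\mathbb E}_t\|x\|\le2X,\qquad\text{and}\qquad\|\widetilde\nabla_t-\nabla_t\|\le2K\Delta\ \text{ if }\ \|W^{(t)}\|_F\le2K.\tag{9}$$

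**Lemma B.3 (Progress Until Success).** *Suppose that (9) holds, $\|W^{(1)}\|_F\le K$, and $\|a^{(1)}\|,\|\tilde a\|\le R$. Then some $t\in[T_0]$ satisfies*
$$L(a^{(t)},W^{(t)})\le L(\tilde a,W^{(1)})+4\epsilon'.$$

*Proof.* Suppose not. We show by induction that
$$\|a^{(t)}-\tilde a\|^2\le4R^2-2\eta\epsilon'(t-1)\qquad\text{for }1\le t\le T_0+1.\tag{10}$$
At $t=T_0+1$ the right side equals $-2R^2$, which is a contradiction.

The case $t=1$ is immediate. Assume (10) up to some $t\le T_0$.

*The first layer has hardly moved.* For $s\le t$, (10) gives $\|a^{(s)}\|\le3R$. So the batch gradient in $W$ at time $s$ has Frobenius norm at most $\|a^{(s)}\|\,\widetilde{\mathbb E}_s\|x\|\le6RX$. By (5),
$$\|W^{(t)}-W^{(1)}\|_F\le6\eta T_0RX=\frac{18R^3X}{\epsilon'}\le\frac{\epsilon'}{RX}=\frac K\Lambda\le K .$$
Hence $\|W^{(t)}\|_F\le2K$, and
$$L(\tilde a,W^{(t)})-L(\tilde a,W^{(1)})\le\|\tilde a\|\,\|W^{(t)}-W^{(1)}\|_F\,X\le\epsilon'.$$

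*The second layer makes progress.* By convexity in $a$, (9) and $\|a^{(t)}-\tilde a\|\le2R$,
$$\langle\widetilde\nabla_t,\,a^{(t)}-\tilde a\rangle\ge L(a^{(t)},W^{(t)})-L(\tilde a,W^{(t)})-4RK\Delta\ge4\epsilon'-\epsilon'-\epsilon'=2\epsilon',$$
where $4RK\Delta\le\epsilon'$ by (5). By (8) and (9), $\|\widetilde\nabla_t\|\le4KX+2K\Delta\le6KX$. Thus $\eta\|\widetilde\nabla_t\|^2\le108\Lambda^2\epsilon'/T_0\le2\epsilon'$, and
$$\|a^{(t+1)}-\tilde a\|^2\le\|a^{(t)}-\tilde a\|^2-4\eta\epsilon'+2\eta\epsilon'.$$
This gives (10) for $t+1$. ∎

*Proof of Theorem 3.6.* The event of Lemma B.1 and the event (9) hold together except with probability $3\delta/4+4(m+T_0)/n\le\delta$. Apply Lemma B.3 to the vector $\tilde a$ of Lemma B.2, and use $5\epsilon'=\epsilon$. ∎

*Proof of Theorem 3.5.* Let $A=rB_{a1}$, let $f^*$ attain $\mathrm{OPT}$, and choose $\tilde b$ as in (3). (If the optimum is not attained, use an $\epsilon/2$-minimizer and halve $\epsilon$.) We check the remaining conditions in (2).

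*Width.* Let $Q=(AX/\epsilon)^2B_b/B_G$. Since $h\ge\beta$, we have $1/q\le1+100Q$. Hence
$$\frac1q\log\frac{4r}\delta=O\Big(Q^2+\log^2\frac r\delta\Big).$$
The hypothesis on $m$ says that $mp$ exceeds a large multiple of $Q^2+\log^2(r/\delta)$.

*Steps and samples.* The hypothesis on $T$ and (3) give
$$T\ge\frac{m\tilde b}{\epsilon\sqrt{B_bB_G}}\ge T_0\Big(1+\frac\kappa m\Big).$$
So $T\ge T_0$ and $Tm/\delta\ge\kappa T_0+(m+T_0)/(2\delta)$. The terms $B_x^2/B_{x2}$ and $Tm/\delta$ in the hypothesis on $n$ therefore imply the condition on $n$ in (2).

*Error.* Theorem 3.6 now applies. Since $\gamma<1$ and $\Delta\le B_G/2$, we have $\zeta^2\le2\gamma+8\Delta/B_G$. As $|\ell'(0)|\le1$, this gives the stated bound on the risk. Finally, $\mathbb I[z\le0]\le\ell(z)$ gives the bound on $\Pr[yf^{(t)}(x)\le0]$. ∎

## C Auxiliary Lemma

We use Bernstein's inequality for vectors, a consequence of [9, Theorem 3.4]. Let $\xi_1,\dots,\xi_n$ be independent mean-zero vectors in a Euclidean space, with $\|\xi_l\|\le M$ and $\mathbb E\|\xi_l\|^2\le V$. Then for $z>0$,
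$$\Pr\Big[\Big\|\frac1n\sum_l\xi_l\Big\|\ge z\Big]\le2\exp\Big(-\frac{nz^2}{2(V+Mz)}\Big).$$

**Lemma C.1 (Batch Averages).** *Suppose $n/\log n\ge B_x^2/B_{x2}$. Let $\psi$ be a fixed vector-valued function with $\|\psi(x,y)\|\le\|x\|+B_G$. With probability at least $1-2/n$, the average of $\psi$ over a fresh batch is within $\Delta$ of $\mathbb E\psi$.*

*Proof.* By Remark 3.4, the vectors $\psi-\mathbb E\psi$ satisfy the hypotheses above with $M=4B_x$ and $V=4B_{x2}$. The condition on $n$ gives $M\Delta\le48B_{x2}$. At $z=\Delta$, the failure probability is therefore at most $2\exp(-\frac{144}{104}\log n)\le2/n$. ∎
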